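# PRIOR-FREE BOUNDS FOR THE NUMBER OF SUPPORT POINTS OF BAYESIAN AND MAXIMIN OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

We ask how many support points a Bayesian $D$-optimal design can have when only the range of the prior is given. For one-parameter models whose information is an extended totally positive location kernel, we find the exact maximum for every range. In the exponential and logistic models it is determined by the extreme zeros of Laguerre and Legendre polynomials. For sums of decaying exponentials (without a constant term) and sums of Emax terms, we prove upper bounds of order $B^{1/2}$ and $B^{1/4}$, where $B$ measures the relative range of the nonlinear parameters. The second order is attained in the Michaelis–Menten and Emax models. We also consider standardized maximin designs over arbitrary compact subsets of a parameter interval of length $L$. In the one-parameter logistic model their largest support size has exact order $e^{L/8}$, the square root of the Bayesian order $e^{L/4}$.

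**1. The size of optimal designs for nonlinear models.** Suppose that an observation at a point $x$ of a nondegenerate closed interval $\mathcal X$ carries the Fisher information $f(x,\theta)f(x,\theta)^T$ about a parameter $\theta\in\mathbb R^m$. A design is a probability measure $\xi$ on $\mathcal X$, with information matrix
$$M(\xi,\theta)=\int f(x,\theta)f(x,\theta)^T\,d\xi(x).$$
It is *Bayesian $D$-optimal* for a prior $\Pi$ if it maximizes $\int\log|M(\xi,\theta)|\,d\Pi(\theta)$ and the maximum is finite. It is *standardized maximin $D$-optimal* for a compact set $\Theta$ if it maximizes $\min_{\theta\in\Theta}\{|M(\xi,\theta)|/\max_{\xi'}|M(\xi',\theta)|\}$.

For known $\theta$, Carathéodory's theorem shows that $m(m+1)/2$ support points suffice, and in many models $m$ points do [16]. For a prior with finitely many atoms, the first bound is multiplied by the number of atoms [12]. The lack of a comparable bound for general priors is a well-known difficulty of Bayesian design [3, 4]. The passage from one support point to two was analyzed by Chaloner [2], Haines [7] and Dette and Neugebauer [5]. At the opposite extreme, Braess and Dette [1] gave conditions under which the support size tends to infinity as the parameter range grows, and they compared the two criteria in this respect.

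These results leave open how many points can be needed for a *given* range. Fix a parameter region, and let $N_{\rm Bay}$ be the supremum of the support sizes of Bayesian $D$-optimal designs over all priors on it. Let $N_{\rm mm}$ be the corresponding supremum for maximin designs over all compact subsets of the region. Our lower bounds use priors and sets with a unique optimal design, so the support points counted are really needed.

Section 3 determines $N_{\rm Bay}$ exactly for totally positive location models. Section 4 treats models with several parameters, and Section 5 treats $N_{\rm mm}$. Section 6 lists what remains open. The proofs are collected in the Appendix.

The closest quantitative results known to us concern mixtures, which correspond to one-parameter Bayesian design problems [13]. Dytso et al. [6] and Polyanskiy and Wu [14] bounded numbers of atoms by counting complex zeros. For the normal kernel and a range of length $L$ they obtained $O(L^2)$, and this order is attained by the number of modes of a normal mixture [11, 14]. We borrow their idea of counting complex zeros in Sections 4 and 5. The use of total positivity to compare the supports of two optimal strategies goes back to Karlin [8].

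**2. Preliminaries.** For a design $\xi$ and a prior $\Pi$, put
$$d_\theta(x)=f(x,\theta)^TM^{-1}(\xi,\theta)f(x,\theta),\qquad d=\int d_\theta\,d\Pi,\qquad g=m-d .$$
Then $\int g\,d\xi=0$. By the equivalence theorem [3], a design with finite criterion value is Bayesian $D$-optimal if and only if $g\ge0$ on $\mathcal X$. In that case $g$, which is continuous in all our models, vanishes on the support of $\xi$. The function $d_\theta$ depends on $f$ only through the span of its components.

DEFINITION 2.1. A one-parameter model is a *totally positive location model* if, in suitable coordinates and up to a factor depending only on the parameter $t$, its information is $K(x-t)$, where:

(i) $K$ is a positive smooth probability density with its maximum at $0$, and $K$ and all its derivatives are integrable;

(ii) $K$ is extended totally positive: $\det(K(x_i-t_j))>0$ for all $x_1\le\dots\le x_k$ and $t_1\le\dots\le t_k$, with successive derivatives taken at repeated points.

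For such models the parameter interval is $[a,b]$, with length $L>0$, and we assume $\mathcal X\supset[a,b]$. Thus all local optimal designs are available.

Zeros are counted with multiplicity. For $\mathbf x\in\mathbb R^k$, let $V(\mathbf x)$ be the span of the functions $K^{(l)}(y-\cdot)$, where $y$ is a coordinate of $\mathbf x$ and $l$ is less than its multiplicity. A signed measure has at most $s$ sign changes if $\mathbb R$ splits into $s+1$ consecutive intervals, possibly single points, on each of which it has one sign. We use two classical consequences of (ii), which also hold with $x$ and $t$ interchanged [9, 10].

(T1) $V(\mathbf x)$ has dimension $k$, and its nonzero elements have at most $k-1$ real zeros.

(T2) If a nonzero signed measure $\sigma$ has at most $s$ sign changes, then $K*\sigma$ has at most $s$ real zeros.

In (T2), $\sigma$ will always be a finite signed measure plus a multiple of Lebesgue measure.

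There is a unique positive measure $\gamma$ with $n$ atoms such that $1-K*\gamma$ has a zero of order $2n$ at the origin (Lemma A.1). It is the Gauss quadrature rule for $K,K',\dots,K^{(2n-1)}$, evaluated at $-t$. Denote its nodes by $\tau_1<\dots<\tau_n$ and put
$$\Lambda_n=\tau_n-\tau_1 .$$
Then $0=\Lambda_1<\Lambda_2<\cdots$.

**3. Bayesian $D$-optimal designs for one parameter.** The numbers $\Lambda_n$ are exactly the ranges at which further support points become possible.

THEOREM 3.1. *Consider a totally positive location model, and let $n\ge2$.*

(a) *Some prior on $[a,b]$ has a Bayesian $D$-optimal design with at least $n$ support points if and only if $L>\Lambda_n$. Hence*
$$N_{\rm Bay}=\sup\{n\ge1:\Lambda_n<L\}.$$

(b) *Every design with $n$ support points in an interval $[x',x'']$ is the unique Bayesian $D$-optimal design for some $n$-point prior on $[x'+\tau_1,x''+\tau_n]$.*

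The equivalence theorem turns a prior into a quadrature rule for the space $V(\mathbf x)$, where $\mathbf x$ lists the support points twice. No such rule fits into a shorter interval than the Gauss rule. The main step is to minimize the length of the Gauss rule over all $\mathbf x$. We show that the minimum occurs only when all coordinates of $\mathbf x$ coincide.

In the examples, $j_\alpha$ is the first positive zero of the Bessel function $J_\alpha$, and we use the classical asymptotics of extreme zeros of orthogonal polynomials [15].

EXAMPLE 3.2. Let the mean response be $e^{-\beta x}$, with homoscedastic normal errors, $x\in[0,1]$ and $\beta\in[1,B]$. In the coordinates $\log x$ and $-\log\beta$, Definition 2.1 holds with $K(v)=y^2e^{-y}$, where $y=2e^v$. The derivative $K^{(l)}$ is $K$ times a polynomial of degree $l$ in $y$, and $K\,dv=ye^{-y}dy$. Hence the nodes correspond to the zeros of the Laguerre polynomial $L_n^{(1)}$.

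If $B_n$ is the ratio of its largest to its smallest zero, then $n$ support points are possible exactly when $B>B_n$. Since $B_n\sim16n^2/j_1^2$,
$$N_{\rm Bay}\sim\tfrac14j_1B^{1/2}\qquad(B\to\infty).\tag{3.1}$$
For $B=40$, Table 1 gives $N_{\rm Bay}=6$. The design computed in [1] for the uniform prior on this range has two points.

EXAMPLE 3.3. In logistic regression with unit slope and unknown location, $K(v)=e^v/(1+e^v)^2$. With $u=\tanh(v/2)$, the derivative $K^{(l)}$ is $K$ times a polynomial of degree $l$ in $u$, and $K\,dv=du/2$. Therefore $\Lambda_n=4\operatorname{artanh}u_n$, where $u_n$ is the largest zero of the Legendre polynomial of degree $n$. Since $1-u_n\sim j_0^2/(2n^2)$,
$$N_{\rm Bay}\sim\tfrac12j_0\,e^{L/4}\qquad(L\to\infty).\tag{3.2}$$
For $n=2$ we recover the known threshold $2\log(2+\sqrt3)$; see [2, 7].

TABLE 1. *Ranges above which $n$ support points can occur*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 |
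|---|---|---|---|---|---|---|
| Exponential, $B_n$ | 3.73 | 8.29 | 14.74 | 23.11 | 33.44 | 45.75 |
| Logistic, $\Lambda_n$ | 2.63 | 4.13 | 5.19 | 6.02 | 6.71 | 7.29 |

REMARK 3.4. The maximum does not require discrete priors. Optimal designs are supported in $[a,b]$, where the criterion is jointly weakly continuous in design and prior. So if priors on $[a,b]$ converge weakly to a prior from part (b), their optimal designs converge to its unique optimal design and eventually have at least $n$ points. Thus part (a) also holds within any weakly dense class of priors, such as those with smooth positive densities.

REMARK 3.5. Empirical distributions are another dense class. By the correspondence in [13], Theorem 3.1 therefore gives the exact maximal number of atoms of a nonparametric maximum likelihood estimator over all samples with a given range.

For normal location mixtures with unit variance, $n\ge2$ atoms are possible exactly when the range $L$ exceeds twice the largest zero of the Hermite polynomial $He_n$. The maximum is asymptotic to $L^2/16$, which makes the deterministic bound in Theorem 1 of [14] exact. For mixtures of exponential distributions, the ratio of the extreme observations must exceed that of the extreme zeros of $L_n^{(0)}$.

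**4. Bayesian $D$-optimal designs for several parameters.** For $m>1$, the shape of $d_\theta$ depends on the unknown design, and the preceding argument does not apply. Bounds that are uniform in the prior still exist.

THEOREM 4.1. (a) *Suppose that for each $\theta$ the components of $f(\cdot,\theta)$ solve an equation $\prod_{i=1}^r(\partial_x+\beta_i)p=0$ with all $\beta_i=\beta_i(\theta)$ in $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. Then, on every design interval,*
$$N_{\rm Bay}\le C_rB^{1/2},\qquad B=\beta_{\max}/\beta_{\min},$$
*where $C_r$ depends only on $r$.*

(b) *Let $\mathcal X=[0,T]$, let the errors be homoscedastic and normal, and let the mean response be*
$$\alpha_0+\sum_{i=1}^r\frac{\alpha_ix}{x+\beta_i},\tag{4.1}$$
*with or without $\alpha_0$, where all $\beta_i\in[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. Then*
$$N_{\rm Bay}\le C_rB^{1/4},\qquad B=\frac{\beta_{\max}(\beta_{\min}+T)}{\beta_{\min}(\beta_{\max}+T)} .$$

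(c) *In two-parameter logistic regression on $\mathcal X=\mathbb R$, let the location lie in an interval of length $L$ and the slope in $[\kappa_0,\kappa_1]\subset(0,\infty)$. Then $N_{\rm Bay}\le Ce^{\kappa_1L/4}$, where $C$ depends only on $\kappa_1/\kappa_0$.*

Part (a) covers homoscedastic compartmental models $\sum_i\alpha_ie^{-\beta_ix}$ and Poisson regression with mean $e^{\alpha-\beta x}$. No separation of the $\beta_i$ is required. By (3.1), the exponent $1/2$ cannot be lowered for this class. The next result gives the matching statement for the two basic models in (b).

THEOREM 4.2. *For the Michaelis–Menten and Emax models, that is, for (4.1) with $r=1$, there are absolute constants $c,C>0$ such that*
$$cB^{1/4}\le N_{\rm Bay}\le CB^{1/4},$$
*with $B$ as in Theorem 4.1(b).*

For the lower bound, we find an explicit prior on $(0,\infty)$ for which a minimally supported design has $g\equiv0$. We replace this prior by its Gauss rule and then split the interior support point into many points.

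**5. Standardized maximin $D$-optimal designs.** In the numerical comparison of [1], maximin designs on a full interval have more points than Bayesian designs for the uniform prior. In practice the minimum is often taken over a finite set, so it is natural to allow arbitrary compact sets, just as we allowed arbitrary priors. Then $N_{\rm mm}\le N_{\rm Bay}$, because a maximin design is Bayesian optimal for a least favorable prior. In both one-parameter models of [1], the two quantities grow with different exponents.

THEOREM 5.1. *There are absolute constants $c,C>0$ with the following properties.*

(a) *In the logistic model of Example 3.3,*
$$ce^{L/8}\le N_{\rm mm}\le Ce^{L/8}.$$
*The lower bound is attained with finite parameter sets.*

(b) *In the exponential model of Example 3.2, $N_{\rm mm}\le CB^{1/3}$.*

By (3.2), $N_{\rm mm}$ has the order of $N_{\rm Bay}^{1/2}$ in the logistic model. The reason for the gap is that a prior can compensate for arbitrarily unequal efficiencies. A maximin design must instead be equally efficient at all atoms of its least favorable prior. This gives a second function with many zeros, and the proof uses the two sets of zeros together.

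**6. Conclusions.** In the models considered here, the range of the nonlinear parameters bounds the size of an optimal design, whatever the prior. The bound is exact for totally positive location models and has the correct order for the Michaelis–Menten and Emax models.

We have not proved that the exponents in Theorems 4.1(c) and 5.1(b) are sharp. Exponential models with an unknown constant term, such as Examples 3.3 and 3.4 of [1], involve the rate zero and are not covered by Theorem 4.1(a). Our lower bounds concern the worst prior or parameter set, and a particular one may need far fewer points.

## APPENDIX: PROOFS

The letters $c,C$ denote positive constants, which may change from line to line and depend only on the quantities allowed in the theorem being proved.

**A.1. Gauss rules.** Let $K$ satisfy Definition 2.1.

LEMMA A.1. *For each $\mathbf x\in\mathbb R^{2n}$ there is a unique positive measure $\gamma_{\mathbf x}=\sum_{j=1}^nw_j\delta_{t_j}$, with $t_1<\dots<t_n$, such that $g_{\mathbf x}=1-K*\gamma_{\mathbf x}$ vanishes at the coordinates of $\mathbf x$ with their multiplicities. It depends smoothly on $\mathbf x$, and $g_{\mathbf x}$ has no further real zeros. If $\nu\ne\gamma_{\mathbf x}$ is a finite positive measure and $1-K*\nu$ vanishes in the same way, then $\nu$ charges both $(-\infty,t_1)$ and $(t_n,\infty)$.*

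PROOF. The vanishing condition says that the measure reproduces the Lebesgue integral on $V(\mathbf x)$. This integral is positive on nonzero nonnegative elements. It is therefore an interior point of the moment cone of $V(\mathbf x)$, already on a large compact interval. For a Chebyshev system of $2n$ functions, such a point has a representation with $n$ interior atoms ([10], Chapter II).

Uniqueness follows from (T1). Smoothness follows from the implicit function theorem in a basis of divided differences, the Jacobian being nonsingular by (T1). Lebesgue measure minus $\gamma_{\mathbf x}$ has at most $2n$ sign changes, so (T2) excludes further zeros. Finally, if $\nu$ missed one of the two half-lines, $\nu-\gamma_{\mathbf x}$ would have at most $2n-1$ sign changes, contrary to (T2). $\square$

The last assertion gives $\Lambda_n<\Lambda_{n+1}$. By (T1), $K'$ vanishes only at $0$. So for a positive measure $\nu$, the derivative of $K*\nu$ has no zero outside the convex hull of $\operatorname{supp}\nu$. In particular, $\tau_1\le0\le\tau_n$.

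LEMMA A.2. *Let $n\ge2$. The nodes $t_1(\mathbf x)$ and $t_n(\mathbf x)$ are nondecreasing in each coordinate of $\mathbf x$. Moreover, $t_n(\mathbf x)-t_1(\mathbf x)\ge\Lambda_n$, with equality only if all coordinates of $\mathbf x$ coincide.*

PROOF. Let $y_1<\dots<y_q$ be the distinct coordinates, with multiplicities $k_1,\dots,k_q$. Let $P\in V(\mathbf x)$ vanish at all nodes, and let $c_i$ be the coefficient of $K^{(k_i-1)}(y_i-\cdot)$ in $P$. Move $y_i$, keeping the multiplicities and the coefficients of $P$ fixed, and differentiate the identity $\int P\,d\gamma_{\mathbf x}=\int P\,dt$. Since $g_{\mathbf x}^{(l)}(y_i)=0$ for $l<k_i$, we obtain
$$\sum_{j=1}^nw_jP'(t_j)\frac{\partial t_j}{\partial y_i}=c_i\,g_{\mathbf x}^{(k_i)}(y_i).\tag{A.1}$$
Here $g_{\mathbf x}^{(k_i)}(y_i)\ne0$ by Lemma A.1. By (T1), the $n$ values $P'(t_j)$ can be prescribed freely.

First let $q=2n$. Prescribe $w_jP'(t_j)=1$ for one $j$ and $P'=0$ at the other nodes. Then $P$ has $2n-1$ zeros, so the $c_i$ alternate strictly in sign by (T2). So do the numbers $g'_{\mathbf x}(y_i)$. Hence all $\partial t_j/\partial y_i$ have the same sign. By translation equivariance their sum is $1$, so they are positive. Monotonicity for all $\mathbf x$ follows by continuity.

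Next, the nonempty closed set $\{\mathbf x:t_1=0,\ t_n\le\Lambda_n\}$ is bounded. Indeed, $g_{\mathbf x}$ has at most one zero on each side of $[0,\Lambda_n]$, so it has a zero inside. This bounds the mass of $\gamma_{\mathbf x}$. As $K(\pm\infty)=0$, all zeros then lie in a fixed compact set. Consequently $t_n-t_1$ attains its minimum on $\mathbb R^{2n}$.

At any minimizer, prescribe $w_nP'(t_n)=1$, $w_1P'(t_1)=-1$ and $P'=0$ at the other nodes. The left side of (A.1) is then $\partial(t_n-t_1)/\partial y_i=0$, so every $c_i$ vanishes. Thus $P\in V(\mathbf x')$ for some $\mathbf x'\in\mathbb R^{2n-q}$. But $P$ is nonzero and has $2n-2$ zeros, so (T1) forces $q=1$. $\square$

**A.2. Proof of Theorem 3.1.** Let $\xi$ be optimal for a prior $\Pi$ on $[a,b]$ and have at least $n$ support points. Then $g=1-K*\nu$ with $d\nu(t)=d\Pi(t)/M(\xi,t)$. Support points interior to $\mathcal X$ are at least double zeros of $g$. If an endpoint of $\mathcal X$ is a simple zero, there is another zero beyond it, because $g(\pm\infty)=1$. Hence $g$ vanishes on some $\mathbf x\in\mathbb R^{2n}$ whose coordinates are not all equal. Lemmas A.1 and A.2 give
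$$L\ge t_n(\mathbf x)-t_1(\mathbf x)>\Lambda_n.$$

For (b), let $\mathbf x$ list each support point $x_i$ of $\xi$ twice. By monotonicity, the nodes of $\gamma_{\mathbf x}$ lie in $[x'+\tau_1,x''+\tau_n]$. Put $d\Pi(t)=M(\xi,t)\,d\gamma_{\mathbf x}(t)$. Its mass is $\int K*\gamma_{\mathbf x}\,d\xi=1$, and the associated function $g$ is $g_{\mathbf x}$. This function has only double zeros and tends to $1$, so it is nonnegative and $\xi$ is optimal.

By strict concavity of the logarithm, all optimal designs share the values $M(\xi,t_j)$, and hence the function $g$. They are therefore supported on the $x_i$. Their weights agree because the matrix $(K(x_i-t_j))$ is nonsingular.

Finally, if $L>\Lambda_n$, apply (b) with $x'=a-\tau_1<x''=b-\tau_n$. Both points lie in $[a,b]\subset\mathcal X$, which completes the proof of (a). $\square$

**A.3. Proof of Theorem 4.1.** We use three forms of the Blaschke condition.

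LEMMA A.3. *Let $g$ be holomorphic in the indicated domain. The constants $C$ depend only on $A$ and $k$.*

(i) *If $g(1)\ne0$ and $|g(w)|\le A|g(1)|(1+|w|)^k$ for $\operatorname{Re}w>0$, then the zeros in $(1,\infty)$ satisfy $\sum1/w_j\le C$.*

(ii) *If $g(h)\ne0$ and $|g(z)|\le A|g(h)|(h/\operatorname{Re}z)^k$ for $|z-h|<h$, then the zeros in $(0,h)$ satisfy $\sum x_j\le Ch$.*

(iii) *If $g(0)\ne0$ and $|g(z)|\le A|g(0)|\cos^{-k}(\frac12\operatorname{Im}z)$ for $|\operatorname{Im}z|<\pi$, then the positive zeros satisfy $\sum e^{-x_j/2}\le C$.*

PROOF. In (i), divide the bounded function $g(w)/(1+w)^k$ by finitely many factors $(w-w_j)/(w+w_j)$ and evaluate at $1$. The maximum principle gives
$$c\le\prod\frac{w_j-1}{w_j+1}\le\exp\Big(-2\sum\frac1{w_j}\Big).$$
For (ii) substitute $z=2h/(1+w)$, and for (iii) substitute $z=2\log((1+w)/2)$. $\square$

Now fix a prior and an optimal design, with $N$ support points $x_j$.

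(A) *Exponential models.* Rescale so that all $\beta_i\in[1,B]$. Let $p$ solve the differential equation, and let $x\in\mathbb R$ and $\tau>0$. There is a linear functional $\mathcal T$, consisting of evaluations at the points $v_i=e^{-\beta_i\tau}$ (and of derivatives at repeated points), such that $p(x+\tau\zeta)=\mathcal T[v^\zeta]$ for all $\zeta$.

We may replace $v^\zeta$ here by its Hermite interpolant of degree less than $r$. The divided difference of order $j$ in its Newton form is at most $|\binom\zeta j|\max_iv_i^{\operatorname{Re}\zeta-j}$ in modulus. Hence
$$|p(x+\tau\zeta)|^2\le C(1+|\zeta|)^{2r}\sum_{l=0}^{r-1}p(x+l\tau)^2$$
provided that either $\operatorname{Re}\zeta\ge r$, or $\tau\le1/B$ and $\operatorname{Re}\zeta\ge-1$. Since $d_\theta$ is a sum of squares of real solutions, integration gives, under the same conditions,
$$|d(x+\tau\zeta)|\le C(1+|\zeta|)^{2r}\max_{[x,x+r\tau]}d .\tag{A.2}$$
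For unrestricted $\zeta$ the same argument works with a locally bounded factor depending on $\tau B$. As $d\le m$ on $\mathcal X$, this shows that $d$ is entire. Applying the argument to $e^xp(x)$ with $\tau=1$ also gives
$$d(x+\zeta)\le C(1+\zeta)^{2r}e^{-2\zeta}\max_{[x,x+r]}d\qquad(\zeta\ge r).\tag{A.3}$$

Let $I\supset\mathcal X$ be the maximal interval on which $d\le2m$. Its left endpoint is finite, since otherwise (A.3) would give $d\equiv0$. Translate this endpoint to $0$, so that $|g(0)|=m$. By (A.3), there is a constant $H\ge r$ such that $d\le m/2$ on $[H,\infty)$ whenever $|I|\ge r$. Put $h=\min(H,|I|)$. Then $|g(h)|\ge m/2$ and all $x_j$ lie in $(0,h)$. In particular, $N$ is finite.

Set $\tau=\min(1/B,h/r)$. By (A.2), Lemma A.3(i) applies to $g(\tau(w-1))$ and yields $\sum\tau/(\tau+x_j)\le C$. For $|z-h|<h$, use (A.2) with $x=0$ and step $\operatorname{Re}z/(2r)$ to get $|g(z)|\le Cm(h/\operatorname{Re}z)^{2r}$. Lemma A.3(ii) then yields $\sum x_j\le Ch$. By the Cauchy–Schwarz inequality,
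$$N^2\le\sum\frac{\tau}{\tau+x_j}\sum\frac{\tau+x_j}\tau\le C(N+h/\tau)\le C(N+B),$$
which proves (a).

(B) *Rational models.* The substitutions $x\mapsto x/(T-x)$ and $\beta\mapsto\beta/(\beta+T)$ preserve the form of (4.1). After rescaling, we may thus assume $\mathcal X=[0,\infty]$ and $\beta_i\in[1,B]$.

Put $Q=\prod(x+\beta_i)^2$. For almost every $\theta$, the components of $f$ span the functions $P/Q$ with $\deg P\le2r$, subject to $P(0)=0$ if $\alpha_0$ is absent. By the Cauchy–Binet formula, $d_\theta$ is a positive mixture of squares of the determinants
$$\det\big(f(x,\theta),f(y_1,\theta),\dots,f(y_{m-1},\theta)\big),\qquad y_i\in\mathcal X.$$
Each nonzero determinant equals $P/Q$ with all $2r$ zeros of $P$ in $[0,\infty]$, where a zero at $\infty$ means a drop in degree. It follows that $d_\theta$ is strictly decreasing on $[-\frac12,0]$.

Let $\rho_\theta=d_\theta(-\frac12)-d_\theta(0)$ and $\rho=\int\rho_\theta\,d\Pi$. Equivalence of norms on polynomials gives $\rho_\theta\le C\int_0^1d_\theta\,dx$, so $0<\rho<\infty$. The polynomial $(d_\theta-d_\theta(0))Q^2/Q(0)^2$ has degree at most $4r$ and is bounded by $\rho_\theta$ on $[-\frac12,0]$. It is therefore bounded by $C\rho_\theta(1+|z|)^{4r}$ at every complex $z$.

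For $\operatorname{Re}w>\frac12$ and $\beta\ge1$ we have
$$|w^2-1+\beta|\ge\max\{\tfrac14,\ \beta-1-|w|^2\}\ge\frac{\beta}{8(1+|w|)^2}.$$
Thus $g(w^2-1)$ is holomorphic for $\operatorname{Re}w>\frac12$, and
$$|g(w^2-1)|\le|g(0)|+C\rho(1+|w|)^{16r}.$$
Since $g(0)-g(-\frac12)=\rho$, the left side is at least $(|g(0)|+\rho)/3$ at one of the points $w=1$ and $w=2^{-1/2}$. After an affine change of $w$, Lemma A.3(i) gives $\sum(1+x_j)^{-1/2}\le C$. So at most $CB^{1/4}$ support points lie in $[0,B^{1/2}]$.

The substitution $x\mapsto B/x$, $\beta\mapsto B/\beta$ preserves the description of $d_\theta$ as a mixture of squares. The same bound therefore holds on $[B^{1/2},\infty]$, which proves (b).

(C) *The logistic model.* Normalize so that $\kappa_1=1$ and the location $t$ lies in $[0,L]$. With $K$ from Example 3.3, $d_\theta(x)$ is $K(\kappa(x-t))$ times a nonnegative quadratic in $x$. Put $a_\theta=\int_{t-1}^{t+1}d_\theta\,dx$. Since $d\le2$, the measure $a_\theta\,d\Pi$ gives mass at most $6$ to every unit interval of locations. We have
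$$|K(z)|\le K(\operatorname{Re}z)\cos^{-2}(\tfrac12\operatorname{Im}z)\qquad(|\operatorname{Im}z|<\pi).\tag{A.4}$$
Together with equivalence of norms on quadratics, this gives
$$|d_\theta(z)|\le Ca_\theta(1+|\operatorname{Re}z-t|)^2e^{-\kappa_0|\operatorname{Re}z-t|}\cos^{-2}(\tfrac12\operatorname{Im}z).$$
Hence $|g(z)|\le C\cos^{-2}(\frac12\operatorname{Im}z)$, and $g\ge1$ outside $(-H,L+H)$ for a constant $H$. Applying Lemma A.3(iii) from both endpoints yields
$$\sum\big(e^{-x_j/2}+e^{-(L-x_j)/2}\big)\le C.$$
Each summand is at least $2e^{-L/4}$, which proves (c). $\square$

**A.4. Proof of Theorem 4.2.** It suffices to prove the lower bound for large $B$. As in (B), take $x\in[0,\infty]$, now with $\beta\in[B^{-1/2},B^{1/2}]$. Put
$$y=\frac{x-1}{x+1}\in[-1,1],\qquad z=\frac1y,\qquad u=\frac{\beta-1}{\beta+1}.$$
The parameter range becomes $1-|u|\ge2/(1+B^{1/2})$. The components of $f$ span the quadratics in $y$ divided by $(1-uy)^2$, subject to vanishing at $y=-1$ in the Michaelis–Menten model.

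Let $S=\{1\}$ in that model ($m=2$) and $S=\{-1,1\}$ in the Emax model ($m=3$). For the design with equal weights on $\{0\}\cup S$, Lagrange interpolation gives
$$\frac{d_u}m=\frac{(z^2-1)^2+\frac14\sum_{s\in S}(z+s)^2(1-su)^4}{(z-u)^4}.\tag{A.5}$$

*Step 1: a prior with $g\equiv0$.* Direct differentiation verifies the following identities. For $m=2$, with $W=[4(1-u)/(4+(1-u)^2)]^3$,
$$W'\,\frac{d_u}2=\frac\partial{\partial u}\left[W\,\frac{(z+1)^2\{z-1+(1-u)^3/4\}}{(z-u)^3}\right].$$
For $m=3$,
$$\frac{(1-u^2)^2}{(3+u^2)^4}(3-d_u)=\frac{z^2-1}2\,\frac\partial{\partial u}\left[\frac{(1-u^2)^3}{(3+u^2)^3(z-u)^3}\right].$$
Let $\lambda$ be the probability measure on $(-1,1)$ with density $-W'$ in the first case, and with density proportional to $(1-u^2)^2/(3+u^2)^4$ in the second. Integration shows that $\int d_u\,d\lambda=m$ for $|y|<1$.

*Step 2: its Gauss rule.* Let $\Pi_0$ be the ordinary $n$-point Gauss rule of $\lambda$. Its nodes $u_i$ are the zeros of the orthogonal polynomial $P_n$. The distances of the extreme nodes from $\pm1$ are the minima of $\int(1\mp u)P^2d\lambda/\int P^2d\lambda$ over $\deg P<n$. The density of $\lambda$ is within constant factors of the Jacobi weight $(1-u)^2(1+u)^{m-1}$. The classical estimate for Jacobi zeros [15] therefore gives
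$$1-|u_i|\ge cn^{-2}.\tag{A.6}$$

Let $g_0=\int d_u\,d(\lambda-\Pi_0)$, which is the function $g$ for the prior $\Pi_0$. We claim that, for large $n$,
$$g_0(y)=y^{2n-2}\prod_{s\in S}(1-sy)\cdot h_0(y),\qquad h_0>0\text{ on }[-1,1].\tag{A.7}$$

For $|z|>1$, put $R_k(z)=\int|z-u|^{-k}d(\lambda-\Pi_0)$. The Gauss remainder formula reads
$$R_1(z)=P_n(z)^{-2}\int \frac{P_n(u)^2}{|z-u|}\,d\lambda(u).$$
On each half-line this is a completely monotone function of $|z|$, and its logarithmic derivative has modulus at least $\sum_i2/|z-u_i|\ge n/|z|$. The moduli of the successive derivatives of a completely monotone function form a log-convex sequence. Hence
$$R_{k+1}\ge\frac n{k|z|}R_k>0.\tag{A.8}$$

Write $\delta_s=|z-s|$. Expanding $(1-su)^4/(z-u)^4=(1-\delta_s/|z-u|)^4$ in (A.5) and dropping the positive terms with $R_2$, we get
$$\frac{g_0}{m(z^2-1)^2}\ge R_4+\sum_{s\in S}\Big(\tfrac14\delta_s^2R_4-\delta_sR_3-\frac{R_1}{\delta_s}\Big).$$
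The positive terms add up to at least $cz^2R_4$. We show that the negative terms are $o(z^2R_4)$ as $n\to\infty$, uniformly in $z$. For $\delta_sR_3$ this follows from (A.8). The same holds for $R_1/\delta_s$ if $\delta_s\ge|z|n^{-11/4}$.

Suppose instead that $\delta_s<|z|n^{-11/4}$. The density of $\lambda$ has a double zero at $s$. A Gauss rule underestimates the integral of a function with positive derivative of order $2n$. Together with (A.6), this gives
$$\int|z-u|^{-4}d\Pi_0\le Cn^{5/2}\int|s-u|^{-11/4}d\lambda\le Cn^{5/2}.$$
Since $\int|z-u|^{-4}d\lambda\ge c/\delta_s$, we obtain $R_4\ge c/\delta_s$ for large $n$. Moreover, $R_1\le|z|R_2/n\le C/n$. Thus $R_1/\delta_s\le CR_4/n$, as required.

We have shown that $g_0\ge cz^2(z^2-1)^2R_4$. So $g_0$ is positive for $0<|y|<1$, its zeros at $s\in S$ are simple, and its zero at $0$ has order at most $2n-2$. For $m=2$ we also have $g_0(-1)=2$.

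By (A.5), the coefficient of $y^k$ in $d_u$ is a polynomial in $u$, of exact degree $1$ for $k=1$ and $k+2$ for $k\ge2$. The Gauss rule is exact up to degree $2n-1$, so the zero at $0$ has order at least $2n-2$. This proves (A.7).

*Step 3: splitting the zero.* Fix such an $n$. Consider designs with weights $w_s$ near $1/m$ at the points $s\in S$, and with the remaining mass shared equally by $y_j=j\varepsilon$, $1\le j\le n-1$. Let $\Pi$ vary over $n$-point priors near $\Pi_0$. We impose two groups of equations:

- $g(s)=0$ for $s\in S$;
- the successive divided differences of $g$ of orders $1,\dots,2n-3$ on $y_1,y_1,\dots,y_{n-1},y_{n-1}$ vanish.

These equations are smooth in all variables and hold for $\varepsilon=0$, $w_s=1/m$, $\Pi=\Pi_0$. At $\varepsilon=0$, the first group reads $m-1/w_s=0$ and does not involve $\Pi$. For $w_s=1/m$, the second group consists of the $\Pi$-integrals of polynomials of the distinct degrees $1,4,5,\dots,2n-1$. The moments of orders $1,\dots,2n-1$ are local coordinates for $n$-point priors. So the Jacobian in $((w_s),\Pi)$ has full row rank, and for small $\varepsilon$ there are solutions tending to the initial one.

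For such a solution, $g$ has a common value and zero derivative at all $y_j$. The common value is zero because $\int g\,d\xi=0$. The quotient of $g$ by $\prod(y-y_j)^2\prod(1-sy)$ is, up to sign, a divided difference of $g$, and it tends uniformly to $h_0$. Hence $g\ge0$ for small $\varepsilon>0$, and the design is optimal with $n+m-2$ support points.

Any other optimal design has the same information matrices at the $n$ atoms of $\Pi$, and so is supported on the same points. It has the same integrals of $(1+y)^2(1-uy)^{-4}$ at these atoms. The kernel $(1-uy)^{-4}$ is strictly totally positive, so this determines the weights at the $n$ points other than $-1$, and hence the design.

By (A.6), $\Pi$ lies in the permitted range for some $n\ge cB^{1/4}$. $\square$

**A.5. Proof of Theorem 5.1.** In both models the criterion is proportional to $\min_{t\in\Theta}\int K(x-t)\,d\xi(x)$, and optimal designs are supported in $[a,b]$. Divide an optimal design and a least favorable prior by the optimal value of this minimum, and call the results $\mu$ and $\nu$. By the minimax theorem,
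$$\begin{aligned}\textstyle\int K(x-t)\,d\mu(x)&\ge1\ \text{ on }\Theta,&&\text{with equality on }\operatorname{supp}\nu\subset\Theta,\\ K*\nu&\le1\ \text{ on }\mathbb R,&&\text{with equality on }\operatorname{supp}\mu .\end{aligned}\tag{A.9}$$
Conversely, (A.9) implies that $\mu$, once normalized, is optimal.

By analyticity, $\mu$ has finitely many atoms $x_1,\dots,x_n$, and $\nu$ has finitely many atoms $t_1,\dots,t_k$. The $x_j$ are at least double zeros of $1-K*\nu$, so $n\le k$ by (T2).

Both measures give mass at most $C$ to every unit interval. For $\nu$, this follows from $K*\nu\le1$. Since $K$ decays at least exponentially, the equation $K*\nu(x_j)=1$ then forces an atom of $\nu$ within bounded distance of $x_j$. The equality in (A.9) at that atom bounds the mass of $\mu$ near $x_j$.

(A) *An identity for the logistic kernel.* Let $\sigma=\sum_{i=1}^qw_i\delta_{a_i}$ be positive, with distinct atoms. Then
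$$1-K*\sigma(x)=\prod_{l=1}^{2q}(1-e^{x-s_l})\Big/\prod_{i=1}^q(1+e^{x-a_i})^2$$
for suitable complex $s_l$. At $x+i\pi$, with $x$ real, the left side equals
$$e^{U(x)}:=1+\sum_i\frac{w_i}{4\sinh^2((x-a_i)/2)}>1.$$
So we may take $|\operatorname{Im}s_l|<\pi$, and
$$U(x)=\sum_l\log(1+e^{x-s_l})-2\sum_i\log|1-e^{x-a_i}|.$$
We use the Mellin integrals
$$\int_{\mathbb R}\log(1+e^{x-s})e^{-x/4}dx=4\sqrt2\,\pi e^{-s/4},\qquad\int_{\mathbb R}\log|1-e^{x-a}|e^{-x/4}dx=4\pi e^{-a/4}.$$
Applying them to $\sigma$ and to its reflection gives
$$\sum_l\cosh\frac{s_l}4-\sqrt2\sum_i\cosh\frac{a_i}4=J(\sigma),\qquad J(\sigma):=\frac1{4\sqrt2\,\pi}\int U(x)\cosh\frac x4\,dx.\tag{A.10}$$

(B) *The upper bound in* (a). Take $[a,b]=[-A,A]$, and put $X=\sum\cosh(x_j/4)$ and $Y=\sum\cosh(t_i/4)$. For $\sigma=\nu$, the zeros $s_l$ include each $x_j$ twice. For $\sigma=\mu$, they include each $t_i$. Every remaining zero has $\operatorname{Re}\cosh(s_l/4)\ge1/\sqrt2$. Thus (A.10) yields
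$$2X+\sqrt2(k-n)-\sqrt2Y\le J(\nu),\qquad Y+\frac{2n-k}{\sqrt2}-\sqrt2X\le J(\mu).$$
Multiply the second inequality by $\sqrt2$ and add the first. Both $X$ and $Y$ cancel, and $k\ge n$ gives
$$n\le J(\nu)+\sqrt2J(\mu).\tag{A.11}$$

It remains to bound $J(\sigma)$ for $\sigma=\mu,\nu$. By (A.4) and the bound on local masses, Lemma A.3(iii) applies to $1-K*\sigma$ from the base points $\pm(A+H)$, for a constant $H$. The atoms of each measure are zeros of the function belonging to the other. Consequently the number $q_j$ of atoms of $\sigma$ in $[j-1,j+2]$ is at most $Ce^{(A-|j|)/2}$.

We have $e^{U(x)}\le C+C\operatorname{dist}(x,\operatorname{supp}\sigma)^{-2}$. For $\varepsilon<1$, this distance is less than $\varepsilon$ on a subset of $[j,j+1]$ of measure at most $2q_j\varepsilon$. Therefore
$$\int_j^{j+1}U\,dx\le C\log(2+q_j)\le C(3+A-|j|)\qquad(|j|\le A+2).$$
Also $U(x)\le Ce^{A-|x|}$ for $|x|\ge A+1$. Summation gives $J(\sigma)\le Ce^{A/4}$. As $L=2A$, (A.11) yields $n\le Ce^{L/8}$.

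(C) *The lower bound in* (a). Fix $n$. For $\mathbf x\in\mathbb R^n$, let $\nu=\gamma_{(\mathbf x,\mathbf x)}$, and let $\mathbf t\in\mathbb R^n$ be its vector of nodes. Let $\mu=\gamma_{(\mathbf t,\mathbf 0)}$ with $\mathbf 0\in\mathbb R^n$, and let $\Phi(\mathbf x)$ be the increasing vector of nodes of $\mu$. By Lemma A.1, $\Phi:\mathbb R^n\to\mathbb R^n$ is continuous.

Suppose that $\mathbf x=\vartheta\Phi(\mathbf x)$ for some $\vartheta\in[0,1]$. Define $X$ and $Y$ as before, and let $X'\ge X$ be the corresponding sum for $\Phi(\mathbf x)$. All zeros in (A.10) are now known, and
$$2X-\sqrt2Y=J(\nu),\qquad Y+n-\sqrt2X'=J(\mu).$$
Hence $J(\nu)+\sqrt2J(\mu)\le\sqrt2\,n$.

If $K*\sigma(y)=1$ at a real point $y$, then $|K'|\le K$ gives $e^{U(x)}\ge1+K*\sigma(x)\ge1+e^{-|x-y|}$. It follows that $J(\sigma)\ge c\cosh(y/4)$. Applying this to $\nu$ at $x_j$ and to $\mu$ at $t_i$, we find
$$|x_j|,\ |t_i|\le4\log n+C.\tag{A.12}$$

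The solutions of $\mathbf x=\vartheta\Phi(\mathbf x)$, $0\le\vartheta\le1$, are thus bounded. By Schaefer's fixed point theorem, $\Phi$ has a fixed point. There, the $n$ distinct atoms of $\mu$ are exactly the zeros of $1-K*\nu$, and all these zeros are double. Also $K*\mu=1$ on $\Theta=\{t_1,\dots,t_n\}$. As $K$ is even, (A.9) holds.

Every optimal design for $\Theta$ is supported on the $x_j$ and has the same information at all $t_i$, so it is unique by total positivity. By (A.12), the construction fits into $[-A,A]$ once $A\ge4\log n+C$. This proves (a).

(D) *Proof of* (b). Return to the original scale and double $x$. The kernel is then $(x\beta)^2e^{-x\beta}$, the atoms $\beta_i$ of $\nu$ lie in $[1,B]$, and the atoms $x_j$ of $\mu$ lie in $[2/B,2]$. Put
$$g(z)=1-\int(z\beta)^2e^{-z\beta}d\nu(\beta).$$
The bound on local masses, which refers to the logarithmic scale, gives $|g(z)|\le C(|z|/\operatorname{Re}z)^2$ for $\operatorname{Re}z>0$. It also gives $g\ge\frac12$ on $[H,\infty)$ for a constant $H$. Lemma A.3(ii) yields $\sum x_j\le C$. Interchanging $\mu$ and $\nu$ yields $\sum\beta_i\le CB$.

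Hence at least $n/2$ of the $x_j$ lie in $(0,\rho]$, where $\rho=C/n$. For any $R>0$, the number $\ell$ of atoms $\beta_i>R$ is at most $CB/R$. Define
$$\varphi(x)=x^{\ell+2}\Big[\prod_{\beta_i>R}(\partial_x+\beta_i)\Big]\frac{g(x)}{x^2}=P(x)-x^{\ell+2}\sum_{\beta_i\le R}a_ie^{-\beta_ix}.$$
Here $P\ne0$ is a polynomial of degree at most $\ell$, and all $a_i>0$. By Rolle's theorem, $\varphi$ has at least $n/2-\ell$ zeros in $(0,\rho]$.

The coefficients of $P$ and the number $-\sum a_i$ are Taylor coefficients of $\varphi$ at $0$. Cauchy's estimates therefore give
$$\max_{|z|=5\rho}|\varphi|\le5^{\ell+3}e^{5R\rho}\max_{|z|=\rho}|\varphi|.$$
Apply Jensen's formula in the disc of radius $4\rho$ about a point where the second maximum is attained. It shows that $\varphi$ has at most $C(1+\ell+R\rho)$ zeros in $|z|\le\rho$. Thus
$$n\le C(1+B/R+R/n).$$
The choice $R=(nB)^{1/2}$ gives $n\le CB^{1/3}$. $\square$
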